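\documentclass[runningheads]{llncs}
\usepackage[a4paper,margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,booktabs,enumitem}
\newcommand{\NSW}{\operatorname{NSW}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Sequential EF1 Allocation with Identical Additive Valuations:
Asymptotically Optimal Nash Social Welfare in Random Order, and Prefix-wise Hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Sequential EF1 Allocation with Identical Additive Valuations}
\institute{}
\maketitle

\begin{abstract}
Indivisible goods are to be assigned one at a time to $n$ agents with identical additive valuations. The objective is Nash social welfare (NSW), and the constraint is envy-freeness up to one good (EF1). The least-valued-bundle rule keeps every prefix EF1 and is known to guarantee an $e^{-1/e}$ fraction of the optimal NSW. We show that the loss can be made to vanish when EF1 is required only at the end. Suppose that the number of goods is known and that they arrive in uniformly random order. We give a polynomial-time online algorithm that, for all sufficiently large $n$ and with probability at least $1-1/n$, returns an allocation that is \emph{exactly} EF1 and attains a $1-O(n^{-1/4}\log^3 n)$ fraction of the offline optimum. The values are arbitrary and are not known in advance. Every online algorithm loses $\Omega(n^{-1/2})$ in expectation on some instance. A constant loss is unavoidable if EF1 must hold at every prefix, with probability one, for every order, or without knowledge of the number of goods.

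We also study the offline problem in which every prefix of a given sequence must be EF1. It has no polynomial-time approximation scheme unless $\mathsf{P}=\mathsf{NP}$, even when the goods are in descending order and their values lie within a factor of five.
\end{abstract}

\section{Introduction}

For indivisible goods and additive valuations, fairness and efficiency are compatible when the whole instance is available. An allocation that maximizes the \emph{Nash social welfare} (NSW), the geometric mean of the agents' utilities, is \emph{envy-free up to one good} (EF1) whenever its welfare is positive~\cite{CKM}. If goods must be assigned irrevocably as they arrive, even EF1 alone cannot be guaranteed for general additive valuations~\cite{HPPZ,NPT}.

\emph{Identical} additive valuations are a basic case in which online fairness is possible. Giving each good to an agent with a least-valued bundle keeps every prefix EF1~\cite{ELL}, and any EF1 allocation has at least $e^{-1/e}\approx 0.692$ times the optimal NSW~\cite{BKV}. Yang et al.~\cite{Yang} asked how much more welfare a fair sequential policy can obtain. They proved that every EF1 allocation is nearly optimal when all goods are small. For general values, they trained a reinforcement learning policy whose actions are masked so that every prefix is EF1. They tested it in two regimes: offline with goods in descending order, and online with a known number of goods in random order. In both, its mean welfare was close to that of the greedy rule.

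In this paper we ask whether EF1 and nearly optimal NSW can be obtained together in these two regimes, with no assumption on the values. The answer depends on when EF1 is required.

\subsection{Our Contributions}

\paragraph{Online Setting.}
Our main result, Theorem~\ref{thm:main}, is that EF1-constrained NSW maximization can be solved online with vanishing loss. Assume identical additive valuations, random order, a known number of goods, and a sufficiently large number $n$ of agents. With probability at least $1-1/n$, our algorithm ends with a complete allocation that is exactly EF1 and has a $1-O(n^{-1/4}\log^3 n)$ fraction of the optimal NSW. The bound does not depend on the number of goods or on the range of their values.

The difficulty is exactness. A good partition can be learned from a sample after rounding the values, but EF1 can depend on differences below any rounding precision. For example, take $5n/2$ goods of value very close to~$1$. Half of the agents should receive three goods, and the tiny differences decide which agents may do so. We regard each planned bundle as an interval, from its value without one designated good to its full value, and we take a \emph{median of the endpoints} of sampled intervals. About as many intervals lie above this threshold as below it. Each bundle above can therefore pass its designated good to a bundle below. The transfer can be decided online and never lowers the Nash product.

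We complement the algorithm in two ways. No online algorithm has worst-case expected loss $o(n^{-1/2})$ (Proposition~\ref{prop:rate}). The loss becomes a constant if EF1 is required at every prefix, with probability one, for every order, or without knowing the number of goods (Proposition~\ref{prop:needed}).

\paragraph{Offline Setting.}
With EF1 required only at the end, the optimal value has a polynomial-time approximation scheme (PTAS)~\cite{CKM,NR}. We show that the prefix-wise requirement rules this out unless $\mathsf P=\mathsf{NP}$, already for the descending order used in~\cite{Yang} (Theorem~\ref{thm:hard}). Table~\ref{tab} collects the results.

\begin{table}[ht]
\centering\footnotesize
\begin{tabular}{p{0.46\linewidth}p{0.31\linewidth}p{0.17\linewidth}}
\toprule
Setting & Ratio or complexity & Source\\
\midrule
Online, any order, prefix-wise EF1 & at least $e^{-1/e}$ & \cite{BKV,ELL}\\
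\textbf{Random order, known horizon, final EF1 w.h.p.} & $1-O(n^{-1/4}\log^3 n)$ & \textbf{Theorem~\ref{thm:main}}\\
Random order, any online algorithm & at most $1-\Omega(n^{-1/2})$ & Proposition~\ref{prop:rate}\\
Random order, prefix-wise EF1 & at most $0.94$ & Proposition~\ref{prop:needed}\\
Offline value, final EF1 & PTAS & \cite{CKM,NR}\\
\textbf{Offline value, descending order, prefix-wise EF1} & no PTAS unless $\mathsf P=\mathsf{NP}$ & \textbf{Theorem~\ref{thm:hard}}\\
\bottomrule
\end{tabular}
\vspace{5pt}
\caption{Worst-case NSW results for identical additive valuations. The random-order bounds are for large $n$.}
\label{tab}
\end{table}

\subsection{Related Work}

\paragraph{Identical additive valuations.}
Nguyen and Rothe~\cite{NR} gave a PTAS for NSW in this domain, and Inoue and Kobayashi~\cite{IK} gave an additive scheme. Barman, Krishnamurthy, and Vaish proved the $e^{-1/e}$ bound by comparison with a partially fractional allocation~\cite{BKV}. We use the same benchmark in Lemma~\ref{lem:few}. They also showed that the greedy rule in descending order is a $1.061$-approximation~\cite{BKVg}.

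\paragraph{Online and temporal fair division.}
He et al.~\cite{HPPZ} and Elkind et al.~\cite{ELL} studied EF1 at every prefix. The latter also proved hardness results for combining it with efficiency under non-identical valuations. Neoh, Peters, and Teh~\cite{NPT} studied online fairness when the total value or the multiset of values is supplied in advance. Zeng and Psomas~\cite{ZP} combined fairness with Pareto efficiency for goods drawn from a fixed distribution, as the number of goods grows. Online NSW has also been studied for divisible goods~\cite{BGGJ,HLSW}.

\paragraph{Packing and covering in random order.}
Computing a packing of a sample and reusing it on later arrivals is an established method for bin packing and covering~\cite{ADKS,BK,LL}. Our planning step follows this method and rounds a configuration linear program as in~\cite{KK}. In those problems a vanishing fraction of bad bins is harmless, whereas one bad bundle violates EF1. For the minimum bundle value, Albers, G\'alvez, and Janke~\cite{AGJ} showed that no constant ratio is possible in random order. Our negative online examples mix very large and very small goods, as is customary for that problem.

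\paragraph{Positioning of this paper.}
The closest work is~\cite{Yang}, whose near-optimality theorem requires small goods. To our knowledge, Theorem~\ref{thm:main} is the first online guarantee that combines exact EF1 with an NSW ratio tending to~$1$ for arbitrary identical additive valuations. It is asymptotic in $n$ and gives no information about the range $n\le 20$ of the experiments in~\cite{Yang}.

\section{Preliminaries and Problem Specification}

There are $n$ agents and a set $M$ of $m$ goods. All agents have the same additive valuation $v\ge0$. An allocation is a partition $A=(A_1,\ldots,A_n)$ of $M$. We write $\NSW(A)=(\prod_i v(A_i))^{1/n}$ and $\OPT=\max_A\NSW(A)$. When $\OPT>0$, the \emph{ratio} of $A$ is $\NSW(A)/\OPT$.

\begin{definition}[EF1 and prefix-wise EF1]
An allocation is EF1 if each nonempty bundle $A_j$ contains a good $g$ with $v(A_j\setminus\{g\})\le\min_i v(A_i)$. For a given order of the goods, it is prefix-wise EF1 if its restriction to every prefix is EF1.
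\end{definition}

In the \emph{random-order model}, an adversary fixes the values and the goods arrive in uniformly random order. An online algorithm knows $n$ and $m$ unless stated otherwise. It sees only the value of each arriving good, and must assign the good at once and irrevocably.

A placement of a good is \emph{greedy} if the recipient has a least-valued bundle among all $n$ agents. It is \emph{$\lambda$-safe} if the recipient's value just before the placement is at most $\lambda$.

\begin{lemma}[Safe placements]\label{lem:safe}
If every placement is greedy or $\lambda$-safe, and every final bundle has value at least $\lambda$, then the final allocation is EF1.
\end{lemma}
\begin{proof}
Removing the last good placed in a bundle leaves at most the final minimum value.\qed
\end{proof}

For $y>0$ and $S\subseteq M$, define the \emph{weight at scale $y$} by
\[
W_y(S)=\sum_{g\in S}\min\{1,v(g)/y\},\qquad W_y=W_y(M).
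\]
It is continuous and nonincreasing in $y$, and $\min\{1,v(S)/y\}\le W_y(S)\le v(S)/y$. We also use the exchange inequality that underlies the fairness of maximum NSW~\cite{CKM}:
\begin{equation}\label{eq:move}
\alpha(\beta+w)\ \ge\ (\alpha+w)\beta\qquad\text{whenever }\alpha\ge\beta\text{ and }w\ge0 .
\end{equation}
It is strict when $\alpha>\beta$ and $w>0$.

\section{Theoretical Results: Hardness and Limits}

\subsection{Computational Hardness of Prefix-wise EF1}

We reduce from bounded three-dimensional matching. An instance has disjoint sets $X,Y,Z$ of size $d$ and a set $T\subseteq X\times Y\times Z$ of triples, with each element in at least one and at most $B$ triples. Petrank~\cite{Pet} proved that there are constants $B$ and $\delta>0$ for which it is \textsf{NP}-hard to distinguish instances with $d$ disjoint triples from instances with at most $(1-\delta)d$ disjoint triples.

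\begin{theorem}[No approximation scheme]\label{thm:hard}
There is a constant $\eta>0$ for which it is \textsf{NP}-hard to approximate the maximum NSW of a prefix-wise EF1 allocation within a factor $1-\eta$. This holds for identical additive valuations, with $n$ part of the input, goods in descending order, and polynomially bounded integer values within a factor $5$ of each other.
\end{theorem}

\begin{proof}
\emph{Construction.} Let $q=|T|$, so $d\le q\le Bd$. We first encode the triples as in the reduction to \textsc{4-Partition}~\cite{GJ}. Number the elements of each of $X,Y,Z$ from $1$ to $d$. Each element gets one copy for every triple that contains it. One copy is \emph{real}, with $f=1$, and the others have $f=0$. Define $4q$ vectors:
\[
\begin{array}{ll@{\qquad}ll}
\text{triple }(x,y,z): & -(1,1,1,x,y,z,0), & \text{copy of }x: & (1,0,0,x,0,0,2f),\\
\text{copy of }y: & (0,1,0,0,y,0,-f), & \text{copy of }z: & (0,0,1,0,0,z,-f).
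\end{array}
\]
They sum to zero. Four of them sum to zero exactly when they are a triple and copies of its three elements, with all or none of the copies real. Read the vectors as integers in base $10d$, which preserves this characterization. Divide by twice the sum of the absolute values to get numbers $\pi_1,\ldots,\pi_{4q}$ with $\sum_j|\pi_j|=1/2$.

There are $n=2q$ agents, and the goods come in four phases:
\[
2q\text{ of value }180;\qquad 4q\text{ of values }45+\pi_j\text{, sorted};\qquad 9q\text{ of value }40;\qquad 5q\text{ of value }36 .
\]
Clearing the denominator gives polynomially bounded integers. The average share is $540$. Prefix-wise EF1 forces one good per agent in phase~1. From then on, EF1 says exactly that all bundle values differ by at most $180$.

\emph{Completeness.} A perfect matching splits phase~2 into $q$ quadruples of value $180$, with real copies used for the triples of the matching. Give each of $q$ agents one quadruple and five goods of value $36$. Give the goods of value $40$ to the other $q$ agents in round-robin order. Values lie in $[180,360]$ during phase~2 and in $[360,540]$ during phase~4. During phase~3 the first group has value $360$, and the values of the second group lie in $[180,540]$ and differ by at most $40$. So the allocation is prefix-wise EF1, and its NSW is $540$.

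\emph{Soundness.} Let $A$ be prefix-wise EF1 with $\NSW(A)\ge540(1-\eta)$. Call an agent \emph{exact} if her final value is $540$ when the $\pi_j$ are ignored, and let $h$ agents be inexact. Put $x_i=v(A_i)/540$. Since $\sum_i x_i=n$,
\[
\sum_i(x_i-1-\ln x_i)\le -n\ln(1-\eta).
\]
All terms are nonnegative, and an inexact agent has $|x_i-1|\ge1/1080$. Hence $h=O(\eta n)$, and for a small constant $\eta$ we have $h<\min\{\delta d,q/2\}$.

If an exact agent receives $i,j,l$ goods in phases 2, 3, 4, then $45i+40j+36l=360$. Thus $9$ divides $j$, so either $j=0$ or $(i,j,l)=(0,9,0)$. No final value exceeds $720$, so the inexact agents hold at most $13h<9q$ goods of value $40$. Some agent therefore has the pattern $(0,9,0)$.

This agent has value $180$ after phase~2, so nobody receives more than $180$ in that phase. She has value $540$ after phase~3, so everybody then has at least $360$. Consequently, each exact agent with $j=0$ receives exactly $180$ in phase~2, which means a quadruple of vectors with sum zero. At most $q$ agents have $j=9$, so there are at least $q-h$ such quadruples. They miss at most $h$ of the $q$ copies of elements of $X$. At least $d-h>(1-\delta)d$ of them thus use real copies, and their triples are disjoint.\qed
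\end{proof}

\subsection{Negative Results on Online Allocation}

Both examples below use \emph{large} goods of value $H$ and \emph{unit} goods of value~$1$. We take $H$ so large in terms of $n$ that two properties hold. An allocation with two large goods in one bundle has ratio below $1/2$. The unit goods that share a bundle with a large good raise NSW by a factor of at most $1+1/n$. Limits are taken as $n\to\infty$, and we do not optimize constants.

\begin{proposition}[The assumptions are needed]\label{prop:needed}
Suppose an algorithm has one of the following properties on every instance.
\begin{enumerate}[label=(\alph*),nosep]
\item Its output is prefix-wise EF1. Here it may know the whole sequence.
\item It is online, and its output is EF1 with probability one.
\item It is online, and for every fixed order its output is EF1 with probability $1-o(1)$.
\item It is online, does not know $m$, and its output is EF1 with probability $1-o(1)$.
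\end{enumerate}
Then on some random-order instance its expected ratio is at most $\sqrt{7/8}+o(1)$, which is below $0.94$ for large $n$.
\end{proposition}

\begin{proof}
In each case the allocation of the first $\lfloor m/2\rfloor$ goods is EF1 with probability $1-o(1)$. For (b) and (c), this prefix might be followed by goods of value zero, which cannot repair a violation. For (d), the prefix is itself a randomly ordered instance.

Take $\lfloor n/2\rfloor$ large goods and $S=n^3$ unit goods. With probability $1-o(1)$, the prefix contains a $1/2+o(1)$ fraction of each kind and its allocation is EF1. Let $\Lambda$ be the minimum value at that time. No bundle has more than $\Lambda+1$ unit goods, so $\Lambda\ge(1-o(1))S/(2n)$. If the large goods end in distinct bundles, the $(1+o(1))n/4$ later ones go to agents who together already hold at least $(1-o(1))S/8$ unit goods. The $\lceil n/2\rceil$ agents without a large good then share at most $(7/8+o(1))S$. Offline, they could share all $S$ almost equally. The AM--GM inequality gives the bound.\qed
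\end{proof}

\begin{proposition}[A polynomial loss is needed]\label{prop:rate}
There is $c>0$ such that, for all large $n$, every online algorithm has expected ratio at most $1-c/\sqrt n$ on some random-order instance.
\end{proposition}

\begin{proof}
Let $s=\lfloor c_0\sqrt n\rfloor$ for a small constant $c_0$, and let $m=2n$. For $n-2s\le h\le n-s$, instance $I_h$ has $h$ large goods, $2s$ unit goods, and $z=m-h-2s$ goods of value zero. Consider the first $\lceil3m/4\rceil$ values. If they include $X$ large goods and $Z$ zeros, their likelihood ratio under $I_{h+1}$ against $I_h$ is
\[
L=\frac{1-Z/z}{1-X/(h+1)}.
\]
Under $I_h$, both $Z/z$ and $X/(h+1)$ have mean $3/4+O(1/n)$ and variance $O(1/n)$. So the total variation distance $\E(1-L)^+$ is $O(n^{-1/2})$. For small $c_0$, the distance between the prefixes of $I_{n-2s}$ and $I_{n-s}$ is at most $1/6$.

Let $F$ be the event that some agent receives two unit goods within the prefix. On $I_{n-2s}$ this forces $\NSW=0$, so we are done if $F$ has probability at least $1/12$ there. Otherwise $\Pr[F]\le1/4$ on $I_{n-s}$. By Markov's inequality, with probability at least $1/3$ at most $3s/4$ unit goods follow the prefix. With probability at least $1/12$, this happens and $F$ fails. If the large goods are then in distinct bundles, the other $s$ agents hold at most $7s/4$ unit goods, whereas offline they could have two each. The ratio is at most $(1+1/n)(7/8)^{s/n}=1-\Omega(n^{-1/2})$.\qed
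\end{proof}

\section{Online Optimization via a Median Threshold}

\begin{theorem}[Exact EF1 with asymptotically optimal NSW]\label{thm:main}
There are absolute constants $C,n_0$ and a randomized polynomial-time online algorithm with the following property. Let $n\ge n_0$ agents have any identical nonnegative additive valuation, and let a known number of goods arrive in uniformly random order. With probability at least $1-1/n$, the final allocation $A$ is EF1 and
\[
\NSW(A)\ \ge\ \bigl(1-Cn^{-1/4}\ln^3 n\bigr)\OPT .
\]
\end{theorem}

By conditioning on the multiset of values, the theorem also applies to a known number of independent draws from any unknown distribution.

\subsection{Parameters and Allocation Protocol}

Throughout, $n$ is large and all implicit constants are absolute. Let $J$ be the largest power of two not exceeding $n^{1/4}/\ln n$, and set
\[
\eps=1/J,\qquad b=\eps n,\qquad \gamma=\eps\ln n,\qquad k=\lceil(1+\gamma)b\rceil,\qquad D=3\eps^{-1}\ln n .
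\]
These choices give
\begin{equation}\label{eq:par}
\eps^{-2}\ln n+\sqrt{b\ln n}=o(\eps b),\qquad b=o(\gamma n),\qquad \gamma\ln n=O(n^{-1/4}\ln^3n).
\end{equation}

The algorithm draws $m$ uniform numbers in $[0,1]$ and attaches them, in increasing order, to the arrivals. The goods then have independent uniform time stamps. Cutting $[0,1]$ into $J$ equal intervals divides the goods into consecutive \emph{blocks} $B_1,\ldots,B_J$.

A set $P$ of $\lceil\gamma n/10\rceil$ agents is set aside. To \emph{pool} a good means to give it to an agent of least value within $P$. Let $K=\lfloor(n-|P|)/k\rfloor$. Since $\gamma J=\ln n$, we have
\begin{equation}\label{eq:K}
1-O(\gamma)\le\eps K\le1,\qquad J-K-3\ge\gamma J/2 .
\end{equation}

\subsubsection{Step 1: Finding the Scale.}
Pool all goods of $B_1$. Let $a$ be the largest $y>0$ with $W_y(B_1)\ge(1+2\gamma)b$. If $a$ exists, equality holds at $y=a$. If $a$ does not exist, or if $W_{2a}(B_1)>(1-\gamma)b$, place all remaining goods greedily and stop. Otherwise rescale the values so that $a=1$.

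\subsubsection{Step 2: Making a Plan.}
Pool all goods of $B_2$. Define capped values $\bar v(g)=\min\{v(g),5\}$, extended additively. A good is \emph{small} if $v(g)<\eps$. Any other good has $\bar v(g)\in[2^e,2^{e+1})$ for an integer $e$. Its \emph{type} $\tau$ is $\bar v(g)$ rounded down to a multiple of $2^e\eps/8$. Thus
\[
\eps\le\tau\le\bar v(g)\le(1+\eps/8)\tau .
\]
There are $O(\eps^{-1}\log n)$ possible types. They are multiples of $\eps^2/8$, and their sum is $O(1/\eps)$.

Let $X_\tau$ be the number of goods of type $\tau$ in $B_2$, and let $X_0$ be the total value of its small goods. Form a multiset $Q$ with $c_\tau$ \emph{tokens} of each type $\tau$, each of size $\tau$, and $c_0$ further \emph{small tokens} of size $\eps$, where
\[
c_\tau=\bigl\lfloor(1-3\eps)X_\tau-2D\bigr\rfloor^+,\qquad
c_0=\Bigl(\Bigl\lfloor\frac{(1-3\eps)X_0-2D}{\eps}\Bigr\rfloor-2k\Bigr)^+ .
\]
Write $\|R\|$ for the total size of a multiset $R$ of tokens. Partition $Q$ into \emph{recipes} $R_1,\ldots,R_k$ by the deterministic procedure of Lemma~\ref{lem:plan}. If the procedure fails, finish greedily. Put $\lambda_0=\min_r\|R_r\|$. A recipe is \emph{soft} if it contains a small token, and \emph{hard} otherwise. In each hard recipe, fix one token as its \emph{key}.

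Number the tokens of each type once. In every block $B_j$ with $j\ge2$, match goods to recipes on arrival as follows.
\begin{itemize}[nosep]
\item For $i\le c_\tau$, the $i$th good of type $\tau$ is matched to the $i$th token of that type.
\item Small goods serve the soft recipes one after another. A recipe with $z$ small tokens is served until its small goods have total value at least $(z+1)\eps$. It uses less than $(z+2)\eps$.
\end{itemize}
For $2\le j\le K+2$, the \emph{copy} $(r,j)$ consists of the goods matched to $R_r$ in $B_j$, with one exception: if $R_r$ is hard and $j\ge3$, its key good is taken from $B_{j+1}$ instead. The copies with index $j$ form \emph{round} $j$. Round~2 is used only for measurement.

\subsubsection{Step 3: Choosing the Threshold.}
For a hard copy, let $\alpha$ be its capped value without the key and $\beta$ its capped value with the key. Give it an independent uniform label $\xi\in(0,1)$ for breaking ties. Its \emph{endpoints} are the pairs $(\alpha,\xi)<(\beta,\xi)$, ordered lexicographically.

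Suppose there are $k'$ hard recipes. Let $\theta$ be the larger of $(\lambda_0,0)$ and the $k'$th smallest of the $2k'$ endpoints of round~2. If $k'=0$, let $\theta=(\lambda_0,0)$. Let $\lambda$ be the first coordinate of $\theta$. A hard copy is a \emph{donor} if $(\alpha,\xi)>\theta$, and it is \emph{short} if $(\beta,\xi)\le\theta$. No copy is both.

\subsubsection{Step 4: Executing the Plan.}
Each copy in rounds $3,\ldots,K+2$ has its own agent outside $P$. The goods of $B_3,\ldots,B_{K+3}$ are placed as follows.
\begin{enumerate}[label=(\alph*),nosep]
\item A good of a soft copy goes to the copy's agent if her value is below $\lambda$. Otherwise it is pooled.
\item A good of a hard copy goes to the copy's agent, unless it is the key of a donor.
\item The key of a donor in round $j\ge4$ goes to the agent of a short copy in round $j-1$ who has not yet received such a key, if there is one.
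\item All other goods are pooled.
\end{enumerate}
These rules are online. A key of round $j$ arrives in $B_{j+1}$, when the donors of round $j$ and the short copies of round $j-1$ are already known.

\subsubsection{Step 5: Finishing.}
Place the goods of $B_{K+4},\ldots,B_J$ greedily.

\medskip
Only the block sizes and the relative order of the labels are used, so no real numbers need to be sampled.

\subsection{Properties of the Protocol}

The first three lemmas are proved in Appendix~\ref{app}. The first covers the instances on which Step~1 stops.

\begin{lemma}[Few goods beyond the largest $n$]\label{lem:few}
Let $a>0$, and let $h$ be an integer with $1\le h\le n/2$. Suppose that at least $n-h$ goods have value at least $a$, and that $W_a\le n+h$. Then every EF1 allocation $A$ satisfies
$\NSW(A)\ge\exp\bigl(-\frac hn(3+\ln\frac{2n}h)\bigr)\OPT$.
\end{lemma}

\begin{lemma}[Blocks are representative]\label{lem:blocks}
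Except with probability $o(1/n)$, for all $j$ and all $y>0$,
\[
\bigl|\min\{W_y(B_j),4b\}-\eps\min\{W_y,4n\}\bigr|\le\eps b .
\]
\end{lemma}

When this bound holds and Step~2 is reached, the tests of Step~1 give
\begin{equation}\label{eq:scale}
W_2<n<W_1,\qquad W_2(B_j)\le b,\qquad (1+2\gamma-2\eps)b\le W_1(B_j)\le2b\quad\text{for all }j .
\end{equation}
Let $\Phi=\max_A\sum_i\ln\bar v(A_i)$ be the optimum for the capped values.

\begin{lemma}[The plan]\label{lem:plan}
There is a deterministic polynomial-time procedure for partitioning $Q$ such that, except with probability $o(1/n)$, the following hold whenever Step~2 is reached.
\begin{enumerate}[label=(\roman*),nosep]
\item Every block $B_j$ with $j\ge2$ has enough goods to complete all recipes.
\item $\bar v(B_j)\le\|Q\|+O(\eps b)$ for all $j\ge2$.
\item The procedure succeeds, $1/2\le\lambda_0<2$, and removing any token from any recipe leaves size at most $\lambda_0$.
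\item $|\Phi|=O(n)$ and $\sum_r\ln\|R_r\|\ge\eps\Phi-O(\gamma b\log n)$.
\end{enumerate}
\end{lemma}

The next lemma concerns the unrounded values. It is what allows EF1 to hold exactly.

\begin{lemma}[Donors balance short copies]\label{lem:median}
Except with probability $o(1/n)$, the following holds whenever Step~3 is reached and Lemma~\ref{lem:plan}(i) holds. The number of donors in any round and the number of short copies in any round differ by at most $\eps b$.
\end{lemma}

\begin{proof}
Exactly $k'$ endpoints of round~2 are at most $\theta$. This is clear if $\theta$ is the $k'$th smallest endpoint. If instead $\theta=(\lambda_0,0)$, then at least $k'$ endpoints are at most $\theta$, and none of them is an upper endpoint because $\beta\ge\lambda_0$. The number of endpoints at most $\theta$ is also $k'-\#\text{donors}+\#\text{short copies}$. So round~2 has equally many donors and short copies.

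Now condition on $B_1$ and its time stamps, on the time stamps of all small goods, and, for each type, on the \emph{set} of time stamps of its goods outside $B_1$. This determines $Q$, the recipes, whether (i) holds, and the arrival positions that belong to each hard copy. The goods of each type are still assigned to their positions by independent uniform permutations.

Arrange the triples $(\alpha,\beta,\xi)$ in a table, with a row for each hard recipe and a column for each round. Different copies occupy disjoint positions, and the copies in one row have the same types token by token. Permuting the entries within each row separately therefore preserves the distribution of the table. Condition also on the unordered rows. Each column then consists of independent uniform choices, one from each row.

Fix a threshold. The number of lower endpoints of a column that are at most this threshold has the same mean in every column. By Hoeffding's inequality, it deviates from that mean by more than $\sqrt{2k\ln n}$ with probability at most $2n^{-4}$. The same is true for upper endpoints. Only $O(n)$ thresholds give different counts, and there are at most $J$ columns. So, except with probability $o(1/n)$, the bounds hold for all columns and all thresholds, including $\theta$. Comparing each round with round~2, the difference in the statement is at most $4\sqrt{2k\ln n}\le\eps b$.\qed
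\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

All steps take polynomial time. Assume the conclusions of Lemmas~\ref{lem:blocks}--\ref{lem:median}, which hold together with probability at least $1-1/n$.

\subsubsection{Case I: Step 1 Stops.}
Let $\ell$ be the least value in $P$ at the end of $B_1$. Every placement is greedy or $\ell$-safe. Suppose some final bundle has value below $\ell$. Then $\ell>0$ and all placements are $\ell$-safe, so every bundle has weight at most $2$ at scale $\ell$. Hence $W_\ell\le2n$. But $W_\ell(B_1)\ge|P|\ge4b$, so Lemma~\ref{lem:blocks} gives $W_\ell\ge3n$. This contradiction and Lemma~\ref{lem:safe} show that the allocation is EF1.

For the welfare bound, assume $\OPT>0$ and set $h=\lceil7\gamma n\rceil$. Suppose first that $a$ does not exist. Apply Lemma~\ref{lem:blocks} with $y$ equal to the least positive value. It shows that at most $(1+3\gamma)n$ goods have positive value. At least $n$ goods do, so Lemma~\ref{lem:few} applies at scale $y$.

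If $a$ exists, then $W_a\le(1+3\gamma)n$ and $W_{2a}\ge(1-2\gamma)n$. A good of value below $a$ contributes $0$ to $2W_{2a}-W_a$, and any other good contributes at most~$1$. So at least $(1-7\gamma)n$ goods have value at least $a$, and Lemma~\ref{lem:few} applies again. In both cases the ratio is $1-O(\gamma\log n)$.

\subsubsection{Case II: The Plan Is Executed.}
By Lemma~\ref{lem:plan}(iii), a recipe with two or more tokens has size below $4$, and each of its tokens has size below $2$. Its goods are therefore unaffected by the cap. Every hard copy satisfies
\[
\alpha\le(1+\eps/8)\lambda_0\le\lambda_0+\eps/4,\qquad \lambda_0\le\|R_r\|\le\beta\le5 .
\]
In particular,
\begin{equation}\label{eq:lambda}
1/2\le\lambda_0\le\lambda\le\lambda_0+\eps/4<3 .
\end{equation}
A soft recipe contains a token of size $\eps$, so $\lambda_0\le\|R_r\|\le\lambda_0+\eps$. Each of its copies has value between $\lambda_0+\eps$ and $\lambda_0+O(\eps)$.

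Say that a donor and a short copy are \emph{paired} if rule~(c) passes a key between them. By Lemma~\ref{lem:median}, at most $\eps b$ copies remain unpaired between two consecutive rounds. The donors of round~3 and the short copies of round $K+2$ add at most $2k$. So $O(b)$ donors and short copies are unpaired in total.

\paragraph{Every placement in Steps 1--4 is $\lambda$-safe.}
This is immediate for a good that rule~(a) gives to its agent. Before a non-key good of a hard copy is placed, its agent has value at most $\alpha-\eps<\lambda$. A copy keeps its key only if $\alpha\le\lambda$, and it receives a donated key only if $\beta\le\lambda$.

It remains to consider pooled goods. At scale $1$, each of the following groups has weight $O(b)$:
\begin{itemize}[nosep]
\item all goods of $B_1$, $B_2$, $B_3$, and $B_{K+3}$, by \eqref{eq:scale};
\item the unmatched goods of the other blocks in Step~4, which have weight $O(\eps b)$ per block by Lemma~\ref{lem:plan}(i) and~(ii);
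\item the goods pooled by rule~(a), which have value $O(\eps)$ per soft copy;
\item the keys of unpaired donors.
\end{itemize}
These groups contain every pooled good. Since $b=o(|P|)$, their total weight is below $|P|/2$. So throughout Steps 1--4 some agent of $P$ has value below $1/2\le\lambda$, and pooling is $\lambda$-safe.

\paragraph{Every agent reaches $\lambda$.}
After Step~4, the agent of a soft copy has value at least $\lambda$. The agent of a donor has $\alpha\ge\lambda$. For a hard copy that is neither a donor nor short, the agent has at least $\beta\ge\lambda$. The agent of a paired short copy has at least $\lambda_0+\eps>\lambda$. Fewer than $k$ agents outside $P$ have no copy. Hence at most $\gamma n/10+O(b)$ agents are below $\lambda$ when Step~5 begins.

Suppose some agent is still below $\lambda$ at the end. Then every good of Step~5 went to an agent below $\lambda$, and each such agent received weight at most $\lambda+1<4$ at scale $1$. The total is at most $0.4\gamma n+O(b)$. By \eqref{eq:K} and \eqref{eq:scale}, however, the goods of Step~5 have weight at least $\gamma n/2$. This contradicts \eqref{eq:par}. By Lemma~\ref{lem:safe}, the allocation is EF1.

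\paragraph{Removing the cap.}
Let $\Gamma=\sum_{g\in M}\ln\max\{1,v(g)/5\}$. Every bundle $S$ satisfies $v(S)\le\bar v(S)\prod_{g\in S}\max\{1,v(g)/5\}$, so
\begin{equation}\label{eq:up}
n\ln\OPT\le\Phi+\Gamma .
\end{equation}
Since $W_2<n$, some agent has final value below $2$. By EF1, no bundle contains two goods of value above $5$. With $u_i=\min\{v(A_i),5\}\in[1/2,5]$, it follows that
\begin{equation}\label{eq:down}
n\ln\NSW(A)\ge\sum_i\ln u_i+\Gamma .
\end{equation}

\paragraph{Comparing with the plan.}
The agent of a soft copy has $u_i\ge\lambda_0$, so $\ln u_i\ge\ln\|R_r\|-2\eps$. If every hard copy kept its key, its agent would have $u_i\ge\beta\ge\|R_r\|$. Now consider a donor with values $\alpha$ and $\alpha+w$ that is paired with a short copy of value $\beta'$. We have $\alpha\ge\lambda\ge\beta'$ and $\beta'+w\le\alpha+w\le5$. By \eqref{eq:move}, the transfer does not lower the product of the two capped values. Each of the $O(b)$ unpaired donors loses $O(1)$ in the logarithm, and each of the $O(\gamma n)$ agents without a copy contributes at least $-\ln2$. Therefore
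\[
\sum_i\ln u_i\ \ge\ K\sum_r\ln\|R_r\|-O(\gamma n)\ \ge\ \Phi-O(\gamma n\log n),
\]
where the second inequality uses Lemma~\ref{lem:plan}(iv) and \eqref{eq:K}. With \eqref{eq:up} and \eqref{eq:down}, the ratio is $1-O(\gamma\log n)$. By \eqref{eq:par}, this proves the theorem.\qed

\section{Conclusion}

For identical additive valuations, the time at which EF1 is required changes the welfare problem. If it is required only at the end, then in random order with a known horizon an online algorithm obtains exact EF1 and asymptotically optimal NSW with high probability. If it is required at every prefix, a constant fraction of the welfare can be lost even with full knowledge of the sequence. The best prefix-wise EF1 value is also hard to approximate within some constant factor. A policy with a prefix-wise EF1 action mask is subject to both limits, however it is trained.

The optimal online loss lies between $\Omega(n^{-1/2})$ and $O(n^{-1/4}\log^3 n)$, and we have not determined its exponent. Useful guarantees for small $n$ and the exact approximation threshold in Theorem~\ref{thm:hard} also remain open.

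\appendix
\section{Lemmas and Their Proofs}\label{app}

We use the following consequence of Bernstein's inequality. If $X$ is a sum of independent $[0,1]$-valued variables and $0<\eta\le1/2$, then
\begin{equation}\label{eq:tail}
\Pr\bigl[\,|X-\E X|>\eta\,\E X+3\eta^{-1}\ln n\,\bigr]\le2n^{-3}.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:few}}

Assume $\OPT>0$. Let $w_1\ge w_2\ge\cdots$ be the values of the goods, so $w_n>0$, and put $R=\sum_{j>n}w_j$. Choose $\mu\ge w_n$ so that the numbers $d_i=(\mu-w_i)^+$, $i\le n$, sum to $R$. Then $W_\mu=n$. Every bundle $S$ satisfies $v(S)/\mu\le W_\mu(S)\prod_{g\in S}\max\{1,v(g)/\mu\}$. Multiplying over the bundles and applying AM--GM to their weights gives
\[
\OPT^n\le\prod_{i\le n}\max\{w_i,\mu\}=\prod_{i\le n}(w_i+d_i).
\]

Let $L_1\ge\cdots\ge L_n$ be the bundle values of an EF1 allocation. We have $L_i\ge w_i$. Indeed, either the $i$ largest goods are in distinct bundles, or two share a bundle and EF1 gives $L_n\ge w_i$. We also have $R\le nL_n$, because removing one good from each nonempty bundle leaves total value at most $nL_n$. Hence
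\[
n\ln\frac{\OPT}{\NSW(A)}\le\sum_{i\le n}\ln(1+d_i/L_i).
\]
Since $w_{n-h}\ge a$, the terms with $i\le n-h$ sum to at most
\[
\frac{R}{w_{n-h}}\le\sum_{j>n}\min\{1,w_j/a\}\le W_a-(n-h)\le2h .
\]
The $d_i$ are nondecreasing, so $d_{n+1-j}\le R/j\le nL_n/j$. The last $h$ terms therefore sum to at most
\[
\sum_{j=1}^h\ln(1+n/j)=\ln\binom{n+h}{h}\le h\Bigl(1+\ln\frac{2n}h\Bigr).
\]
Adding the two bounds proves the lemma.\qed

\subsection{Proof of Lemma~\ref{lem:blocks}}

Let $m_+$ be the number of goods of positive value. For each integer $1\le i\le\min\{m_+,4n\}$, choose $y_i$ with $W_{y_i}=i$. Apply \eqref{eq:tail} with $\eta=\eps/10$ and take a union bound. Except with probability $o(1/n)$, we get $|W_{y_i}(B_j)-\eps i|\le\eps b/2$ for all $i$ and $j$. By monotonicity, the error grows by at most $\eps$ between consecutive points $y_i$, and also for $y>y_1$. Below the last point there are two cases. If $m_+\le4n$, all weights are constant there. Otherwise $W_y\ge4n$ and $W_y(B_j)\ge4b-\eps b/2$.\qed

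\subsection{Proof of Lemma~\ref{lem:plan}}

\emph{Counts.} Condition on $B_1$, which fixes the scale and the types. The other goods fall independently and uniformly into $B_2,\ldots,B_J$. Let $x_\tau$ be the expected number of goods of type $\tau$ in one of these blocks, and let $x_0$ be the expected value of its small goods. By \eqref{eq:tail}, except with probability $o(1/n)$, each of these quantities is within $\eps x+D$ of its mean $x$ in every block. Assume this, together with \eqref{eq:scale}.

For each such quantity $X$ measured in $B_2$,
\[
(1-4\eps)x-3D\ \le\ (1-3\eps)X-2D\ \le\ (1-\eps)x-D .
\]
So every block has at least $c_\tau$ goods of type $\tau$. If $c_0>0$, its small goods have value at least $(c_0+2k)\eps$. This proves (i).

Since $\bar v(M)\le5W_2<5n$, we have $x_0+\sum_\tau\tau x_\tau=O(b)$. Also $D\sum_\tau\tau=O(\eps b)$ by \eqref{eq:par}. The left inequality above therefore gives
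\begin{equation}\label{eq:def}
(x_0-\eps c_0)+\sum_\tau\tau(x_\tau-c_\tau)=O(\eps b),
\end{equation}
where all terms are nonnegative. The deviations of a block from these means, and the rounding of values to types, each add $O(\eps b)$. This proves (ii).

Define weights of tokens by their sizes. The multiset $Q$ arises from $B_2$ by deleting goods, lowering values, and regrouping small goods. Hence $W_2(Q)\le W_2(B_2)$ and $W_1(Q)\ge W_1(B_2)-(\bar v(B_2)-\|Q\|)$. By (ii) and \eqref{eq:scale},
\begin{equation}\label{eq:Q}
W_2(Q)<k<W_1(Q).
\end{equation}

\emph{Stable partitions.} Call a partition of items with sizes in $(0,5]$ \emph{stable} if removing any item from any part leaves at most the least part size $\ell$. A part with two or more items then has size at most $2\ell$. Suppose the number of parts lies strictly between the total weights at scales $2$ and $1$. Then $\ell<2$, since otherwise every part has weight at least $1$ at scale $2$. Also $\ell\ge1/2$, since otherwise every part has weight at most $1$ at scale $1$. So all part sizes lie in $[1/2,5]$.

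More than $n$ goods have positive value, because $W_1>n$. By the strict form of \eqref{eq:move}, an allocation $A^*$ attaining $\Phi$ is a stable partition of these goods under $\bar v$. By \eqref{eq:scale}, its capped bundle values lie in $[1/2,5]$. In particular, $|\Phi|=O(n)$.

\emph{A linear program.} A \emph{configuration} $C$ is a nonempty multiset of tokens with $\|C\|\le5$. Let $\sigma$ range over the types and the index $0$ of small tokens, and let $C_\sigma$ count the tokens of kind $\sigma$ in $C$. Consider
\[
\max\sum_Cz_C\ln\|C\|\quad\text{subject to}\quad\sum_Cz_C=(1-\gamma)b,\qquad\sum_Cz_CC_\sigma\le c_\sigma\ \ \text{for all }\sigma,\qquad z\ge0 .
\]
We show that it is feasible and has value at least $\eps\Phi-O(\gamma b)$.

In each bundle of $A^*$, replace every non-small good by a token of its type. Replace the small goods, of total value $s$, by $\lfloor s/\eps\rfloor$ small tokens. Each bundle loses size $O(\eps)$. Give each resulting configuration multiplicity $\eps$, so that the total multiplicity is $b$. Let $t_\sigma$ be the number of tokens of kind $\sigma$ used, counted with multiplicity. Goods outside $B_1$ account for at most $x_\tau$ tokens of type $\tau$, and for small tokens of total size at most $x_0$. Goods of $B_1$ account for total size at most $\eps\bar v(B_1)\le5\eps b$. By \eqref{eq:def}, the tokens used in excess of the bounds $c_\sigma$ have total size $O(\eps b)$.

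For each $\sigma$ with $t_\sigma>c_\sigma$, delete each token of kind $\sigma$ independently with probability $1-c_\sigma/t_\sigma$. Split the multiplicity of each configuration according to the outcomes. The token constraints now hold, and the total size lost relative to $A^*$, counted with multiplicity, is $O(\eps b)$. Outcomes that lost more than $1/4$ have total multiplicity $O(\eps b)$, and we drop them. Every other outcome has size in $[1/4,5]$, and its logarithm fell by at most four times its loss in size. Finally, scale the multiplicities down to total $(1-\gamma)b$. This changes the objective by $O(\gamma b)$ and proves the claimed bound.

All token sizes are multiples of $\eps^2/8$. Separation for the dual program is therefore a knapsack dynamic program over $O(\eps^{-2})$ sizes. As in~\cite{KK}, the ellipsoid method yields an optimal basic solution in polynomial time. Computing the logarithms to precision $1/n$ changes the objective by $O(1)$.

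\emph{The procedure.} Round the basic solution down. It has $O(\eps^{-1}\log n)=o(\eps b)$ nonzero variables. We obtain between $(1-2\gamma)b$ and $(1-\gamma)b$ disjoint parts of $Q$, and lose $O(\eps b)$ in the objective.

While there are fewer than $k$ parts, make a new part from one unused token. If no token is unused, take a smallest token from a part with at least two. This is possible because $Q$ has more than $k$ tokens by \eqref{eq:Q}. Each of these $O(\gamma b)$ operations lowers the sum of logarithms by at most $\ln(2/\eps)$. Then add any unused tokens to arbitrary parts.

Finally, while the partition is not stable, move a token that violates stability to a part of least size. By \eqref{eq:move}, this never lowers the objective. Each move lowers the sum of squared part sizes by at least $\eps^3/4$, so there are polynomially many moves. The final parts are the recipes. Stability and \eqref{eq:Q} give (iii), and the accumulated losses give (iv).\qed

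\end{document}
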